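# Root-n estimation in the semi-functional partial linear model with missing responses, at almost every translate of a Hölder regression operator

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the linear coefficient of a semi-functional partial linear model whose responses are missing at random. The curves lie in a Hilbert space and have Sobolev regularity $s$, and the regression operator $m$ is $\alpha$-Hölder, with $s>1/\alpha-1/2$. Under second moment and identifiability conditions, we construct an estimator with the following property. For every such $m$, and for every $u$ outside a Haar null set, it is root-$n$ consistent and asymptotically normal when the true operator is $m(\cdot+u)$. No small ball condition is needed, and neither the missingness probability nor the regression of the scalar covariates on the curve has to be continuous. For Lipschitz operators the condition reads $s>1/2$, and this threshold is sharp in the following sense. In infinite dimension with $s<1/2$, whatever distribution is fixed in advance for $u$, every estimator has at best a logarithmic rate in some model, for most $u$.

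**Keywords:** functional data analysis; partial linear regression; missing at random data; Haar null sets; balancing weights

**Mathematics Subject Classification:** 62G05, 62G20, 62R10, 28C20

## 1. Introduction

The semi-functional partial linear regression (SFPLR) model of [1] explains a real response by a vector $\mathbf X$ and a curve $\xi$:
$$Y=\mathbf X^T\beta+m(\xi)+\epsilon .$$
Its appeal is that $\beta$ might be estimated at the rate $\sqrt n$, as in [2], although $m$ can be estimated only slowly. Results of this kind have been obtained with kernels [1], with nearest neighbors [3], and with responses missing at random (MAR) [4]. Naceri et al. [5] treat the MAR case with a kNN local linear smoother.

The conditions for these results are severe. Let $\phi(h)$ be the probability of a ball of radius $h$. Theorem 3.1 of [5] needs $k\gg\sqrt n$ and $\sqrt n\,\phi^{-1}(k/n)^\alpha\to0$. These force $\phi(h)\ge h^\alpha$ along a sequence $h\to0$, which excludes every infinite-dimensional Gaussian curve.

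In the worst case, some such restriction is unavoidable. In dimension $d$, root-$n$ estimation of the closely related expected conditional covariance requires two smoothness exponents whose sum is at least $d/2$ [6]. Without smoothness no rate is guaranteed [7], and for Gaussian curves the rates for $m$ itself are slower than any power of $n$ [8]. Known positive results assume fast nuisance estimation [9], a Donsker class [10], or approximate sparsity [11]. The sharp structure-agnostic risk found in [12, 13] still contains a product of two approximation errors.

We ask whether this failure is typical or exceptional. It is known that averaging over a specified prior for $m$ can make the confounding bias small [14, 15]. That says little about an arbitrary operator, since a prior ignores most of a Hölder class. Here we start from **any** Hölder operator and only translate its argument.

Our main result is that, for sufficiently regular curves, one estimator has the limit law of [5] at almost every translate. For vector covariates this holds in every dimension and for every Hölder exponent. For Lipschitz operators on $L^2[0,1]$, it holds as soon as the curves have more than half a derivative. In this last setting every estimator has at best a logarithmic rate at some operator, so the exceptional set cannot be removed. Below half a derivative, no fixed random translation restores the parametric rate.

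The estimator uses balancing weights, in the spirit of [10, 15, 16]. Averaging a squared discrepancy over translations by Parseval's identity goes back to Kendall [17]. In infinite dimension there is no translation invariant probability. We replace Parseval's identity by an inequality for Gaussian translations, which is a real-variable form of a property of the Segal–Bargmann transform [18]. We then control all frequencies at once with Gross's inequality [19] and the change of measure argument of PAC-Bayesian theory [20].

Section 2 describes the model and the estimator. Section 3 gives the assumptions and the two theorems, and Section 4 applies them. Section 5 concludes. The proofs are in the appendix.

## 2. The model and its estimation

Let $\mathcal F$ be a separable Hilbert space, of finite or infinite dimension, with norm $\|\cdot\|$ and a given orthonormal basis $(e_j)_{j\geq1}$. For $s>0$ put
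$$\|v\|_s^2=\sum_j j^{2s}\langle v,e_j\rangle^2 .$$
Let $(\mathbf X_i,\xi_i,\epsilon_i,\delta_i)$ be independent copies of $(\mathbf X,\xi,\epsilon,\delta)\in\mathbb R^p\times\mathcal F\times\mathbb R\times\{0,1\}$. For $u\in\mathcal F$, consider the SFPLR model with operator $m(\cdot+u)$:
$$Y_i=\mathbf X_i^T\beta+m(\xi_i+u)+\epsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$
We observe $(\mathbf X_i,\xi_i,\delta_i,\delta_iY_i)$ and write $\mathbb P_u$ for their law. The law of $(\mathbf X,\xi,\epsilon,\delta)$ does not depend on $u$. Both $m$ and $u$ are unknown, and neither will be estimated.

Fix $\alpha\in(0,1]$ and numbers $s,t$ with
$$1/\alpha-1/2<t<s. \tag{2.2}$$
Let $U=\sum_j j^{-t}G_je_j$, where the $G_j$ are independent standard normal variables, independent of the data. Since $t>1/2$, we have $U\in\mathcal F$ almost surely. Put
$$R_n=1+\log\log\log n,\qquad \Lambda_n=(\log n)(\log\log n)^4,\qquad I=\{i\le n:\ \delta_i=1,\ \|\xi_i\|_s\le R_n\}.$$

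Let $\mathcal H$ be the class of functions $f:\mathcal F\to[-1,1]$ with $|f(v)-f(v')|\le\|v-v'\|^\alpha$. We measure the imbalance of a vector of weights $w\in\mathbb R^I$ by the seminorm
$$\|w\|_*^2=\sup_{f\in\mathcal H}\ \mathbb E_U\Big(\sum_{i\in I}w_if(\xi_i+U)\Big)^2 . \tag{2.3}$$
It is essential that the supremum is outside the expectation.

For each coordinate $r=1,\dots,p$, define residuals by the strictly convex program
$$(\widehat w_{ir})_{i\in I}=\arg\min_{w\in\mathbb R^I}\Big\{\sum_{i\in I}(X_{ir}-w_i)^2+\Lambda_n\|w\|_*^2\Big\}. \tag{2.4}$$
These play the role of the kNN residuals $\widetilde{\mathbf X}_i$ of [5]. With $\widehat{\mathbf w}_i=(\widehat w_{i1},\dots,\widehat w_{ip})^T$, set
$$\widehat\beta_n=\Big(\sum_{i\in I}\widehat{\mathbf w}_i\mathbf X_i^T\Big)^{-1}\sum_{i\in I}\widehat{\mathbf w}_iY_i, \tag{2.5}$$
and $\widehat\beta_n=0$ if the matrix is singular.

We use (2.5) at the sample sizes $n_j=\lceil\exp(j/\log j)\rceil$, $j\ge3$. For $n_j\le n<n_{j+1}$ we put $\widehat\beta_n=\widehat\beta_{n_j}$. Since $n_{j+1}/n_j\to1$, this discards a vanishing fraction of the data.

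## 3. Notations and assumptions

The Euclidean norm is written $|\cdot|$. Assume $\mathbb P(\delta=1)>0$, and define
$$m_1(\xi)=\mathbb E(\mathbf X\mid\xi,\delta=1),\qquad \boldsymbol\eta=\mathbf X-m_1(\xi),$$
$$\boldsymbol\Sigma=\mathbb E(\delta\boldsymbol\eta\boldsymbol\eta^T),\qquad \mathbf B=\mathbb E(\delta\epsilon^2\boldsymbol\eta\boldsymbol\eta^T).$$

A Borel set $\mathcal N\subset\mathcal F$ is *Haar null* if some probability measure gives mass zero to all its translates [21, 22]. In finite dimension this is the same as Lebesgue null. The complement of a Haar null set is always dense.

### 3.1. Technical assumptions

**(A1)** The variables $\delta$ and $\epsilon$ are independent given $(\mathbf X,\xi)$. Moreover, $\mathbb E(\epsilon\mid\mathbf X,\xi)=0$ and $\mathbb E(\epsilon^2\mid\mathbf X,\xi)$ is bounded.

**(A2)** $\mathbb E|\mathbf X|^2<\infty$ and $\boldsymbol\Sigma$ is invertible.

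**(A3)** $\|\xi\|_s<\infty$ almost surely.

**(A4)** For some constants $C,q\geq0$ and all $v,v'\in\mathcal F$,
$$|m(v)-m(v')|\le C(1+\|v\|+\|v'\|)^q\,\|v-v'\|^\alpha .$$

**Comments on the assumptions:**

The first part of (A1) is the MAR condition $\mathbb P(\delta=1\mid Y,\mathbf X,\xi)=p(\mathbf X,\xi)$. The functions $p(\cdot,\cdot)$ and $m_1$ need only be measurable, and $p(\cdot,\cdot)$ need not be bounded away from zero.

Assumption (A3) concerns the paths of $\xi$ alone. It asks for no moments and no small ball probabilities. Assumption (A4) covers all globally $\alpha$-Hölder operators, and also the operator $m(\xi)=\int\xi^2$ simulated in [5].

### 3.2. Main results

The first theorem gives the asymptotic distribution of $\widehat\beta_n$ at almost every translate.

**Theorem 3.1.** *Assume (2.2) and (A1)–(A4). There is a Borel set $\mathcal N\subset\mathcal F$, depending on $m$ and on the law of $(\mathbf X,\xi,\delta)$, such that*
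$$\mathbb P(v+U\in\mathcal N)=0\quad\text{for every }v\in\mathcal F,$$
*and such that, under $\mathbb P_u$ for every $u\notin\mathcal N$,*
$$\sqrt n(\widehat\beta_n-\beta)=\boldsymbol\Sigma^{-1}\frac1{\sqrt n}\sum_{i=1}^n\delta_i\boldsymbol\eta_i\epsilon_i+o_P(1)\ \xrightarrow{\ \mathcal D\ }\ N(0,\boldsymbol\Sigma^{-1}\mathbf B\boldsymbol\Sigma^{-1}). \tag{3.1}$$
*In particular, $\mathcal N$ is Haar null.*

If the errors have constant conditional variance $\sigma^2$, the covariance in (3.1) is the classical efficiency bound $\sigma^2\boldsymbol\Sigma^{-1}$ [23].

The second theorem shows that the threshold $s=1/2$ for Lipschitz operators cannot be lowered, and that "almost every" cannot be replaced by "every".

**Theorem 3.2.** *Let $\mathcal F$ be infinite-dimensional and $p=1$. Let $s>0$ and let $\nu$ be a Borel probability measure on $\mathcal F$. Suppose that either*

*(i) $s<1/2$, or*

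*(ii) $\nu$ is the point mass at $0$.*

*There is a constant $C_s$ with the following property. For every $\varepsilon\in(0,1)$ and every sequence of estimators $\widetilde\beta_n$, there are a model (2.1) and a Borel set $\mathcal U$ with $\nu(\mathcal U)\ge1-\varepsilon$ such that*
$$\limsup_{n\to\infty}\ \mathbb P_u\big(|\widetilde\beta_n-\beta|\ge(\log n)^{-C_s}\big)\ge\tfrac12\qquad\text{for all }u\in\mathcal U .$$
*This model satisfies (A1) and (A2). It has $\|\xi\|_s\le1$, a bounded Lipschitz operator $m$, Gaussian errors and no missing response.*

## 4. Application studies

This section gives consequences of Theorem 3.1, always under (A1) and (A2). No numerical experiment is reported.

### 4.1. Vector covariates

If $\mathcal F=\mathbb R^d$, then (A3) holds for every $s$. Hence, for every $d$, every $\alpha\in(0,1]$ and every $\alpha$-Hölder $m$, the limit (3.1) holds for Lebesgue almost every $u$. No relation between smoothness and dimension is needed.

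### 4.2. Random curves

Suppose that $\mathbb E\langle\xi,e_j\rangle^2=O(j^{-a})$. Then (A3) holds for all $s<(a-1)/2$, so the theorem applies when $a>2/\alpha$. For infinite-dimensional Gaussian curves of this kind, $\phi(h)$ decays faster than every power of $h$.

Now take $\mathcal F=L^2[0,1]$ with the cosine basis. Paths that are Hölder of a fixed order above $1/2$ satisfy (A3) for some $s>1/2$. All Lipschitz operators are therefore covered when $\xi$ is, for example, a fractional Brownian motion with Hurst index above $1/2$. The derivative semi-metrics used in [5] are handled by taking the relevant derivative as the curve.

### 4.3. Stationary random operators

Let $m$ be a random field, independent of $(\mathbf X_i,\xi_i,\epsilon_i,\delta_i)_{i\ge1}$, whose paths satisfy (A4) and whose law is translation invariant. Then $m(\cdot+U)$ has the same law as $m$. By Fubini's theorem, (3.1) holds at $u=0$ for almost every path. The field need not be Gaussian, and the estimator does not use its law.

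### 4.4. Confidence intervals

Split the sample into a fixed number $L\ge2$ of equal groups and compute the estimator on each. For $u\notin\mathcal N$ the results are independent and asymptotically normal. Student's interval with $L-1$ degrees of freedom therefore has the nominal asymptotic coverage, for each coordinate with positive limiting variance.

## 5. Conclusions

For Lipschitz operators and curves of Sobolev regularity above $1/2$, the coefficient $\beta$ can be estimated at the parametric rate at almost every translate of every operator. The worst-case rate in infinite dimension is nevertheless at best logarithmic.

Theorem 3.1 does not decide whether one prescribed translate is good. Theorem 3.2 fixes $\nu$ before the model, just as $U$ is fixed in Theorem 3.1, and does not address distributions of $u$ tailored to the model. We leave open the boundary $s=1/2$, the case of Brownian curves in $L^2$, and the best threshold for $\alpha<1$. The program (2.4) is convex, but we do not give an efficient algorithm for it.

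## References

1. G. Aneiros-Pérez, P. Vieu, Semi-functional partial linear regression, *Stat. Probab. Lett.*, **76** (2006), 1102–1110.
2. P. M. Robinson, Root-N-consistent semiparametric regression, *Econometrica*, **56** (1988), 931–954.
3. N. Ling, G. Aneiros-Pérez, P. Vieu, kNN estimation in functional partial linear modeling, *Statist. Papers*, **61** (2020), 423–444.
4. N. Ling, R. Kan, P. Vieu, S. Meng, Semi-functional partially linear regression model with responses missing at random, *Metrika*, **82** (2019), 39–70.
5. A. Naceri, T. Benchikh, I. M. Almanjahie, O. Fetitah, M. K. Attouch, F. Alshahrani, The k nearest neighbors local linear estimator of semi functional partial linear model with missing response at random, *AIMS Math.*, **10** (2025), 15929–15954.
6. J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart, Semiparametric minimax rates, *Electron. J. Stat.*, **3** (2009), 1305–1321.
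7. Y. Ritov, P. J. Bickel, Achieving information bounds in non and semiparametric models, *Ann. Statist.*, **18** (1990), 925–938.
8. A. Mas, Lower bound in regression for functional data by representation of small ball probabilities, *Electron. J. Stat.*, **6** (2012), 1745–1778.
9. V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, J. Robins, Double/debiased machine learning for treatment and structural parameters, *Econom. J.*, **21** (2018), C1–C68.
10. D. A. Hirshberg, S. Wager, Augmented minimax linear estimation, *Ann. Statist.*, **49** (2021), 3206–3227.
11. J. Bradic, V. Chernozhukov, W. K. Newey, Y. Zhu, Minimax semiparametric learning with approximate sparsity, arXiv:1912.12213.
12. Y. Gu, Optimal use of a black-box learner in semiparametric estimation, arXiv:2607.21541.
13. H. Hu, D. Simchi-Levi, Sharp structure-agnostic minimax risk for partial linear models, arXiv:2609.07997.
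14. Y. Ritov, P. J. Bickel, A. C. Gamst, B. J. K. Kleijn, The Bayesian analysis of complex, high-dimensional models: Can it be CODA? *Statist. Sci.*, **29** (2014), 619–639.
15. N. Kallus, Generalized optimal matching methods for causal inference, *J. Mach. Learn. Res.*, **21** (2020), no. 62, 1–54.
16. S. Athey, G. W. Imbens, S. Wager, Approximate residual balancing: Debiased inference of average treatment effects in high dimensions, *J. R. Stat. Soc. B*, **80** (2018), 597–623.
17. D. G. Kendall, On the number of lattice points inside a random oval, *Quart. J. Math.*, **19** (1948), 1–26.
18. V. Bargmann, On a Hilbert space of analytic functions and an associated integral transform, Part I, *Comm. Pure Appl. Math.*, **14** (1961), 187–214.
19. L. Gross, Logarithmic Sobolev inequalities, *Amer. J. Math.*, **97** (1975), 1061–1083.
20. D. A. McAllester, Some PAC-Bayesian theorems, *Mach. Learn.*, **37** (1999), 355–363.
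21. J. P. R. Christensen, On sets of Haar measure zero in abelian Polish groups, *Israel J. Math.*, **13** (1972), 255–260.
22. B. R. Hunt, T. Sauer, J. A. Yorke, Prevalence: A translation-invariant "almost every" on infinite-dimensional spaces, *Bull. Amer. Math. Soc.*, **27** (1992), 217–238.
23. G. Chamberlain, Efficiency bounds for semiparametric regression, *Econometrica*, **60** (1992), 567–596.

## Appendix

The penalty in (2.4) makes the bias small by construction. The difficulty is to show that so strong a penalty does not destroy the residuals. Lemma A.3 does this, using two lemmas whose constants do not depend on the dimension.

On $\mathbb R^D$, let $\chi(v)=\pi^{-D/4}e^{-|v|^2/2}$, so that $\chi^2$ is the density of $\gamma=N(0,\frac12\mathrm{Id})$. Let $Z\sim\gamma$ and $G\sim N(0,\mathrm{Id})$. For a bounded measurable $f$ and $z\in\mathbb R^D$, put
$$h_z(v)=f(z+v)\chi(v),\qquad \varrho_z(\omega)=|\widehat h_z(\omega)|^2,$$
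where $\widehat h_z$ is the unitary Fourier transform.

**Lemma A.1.** *For finitely many $x_i\in\mathbb R^D$ and $w_i\in\mathbb R$,*
$$\mathbb E_G\Big(\sum_iw_if(G+x_i)\Big)^2\le\mathbb E_Z\int\Big|\sum_iw_ie^{(Z+\mathrm i\omega)\cdot x_i}\Big|^2\varrho_Z(\omega)\,d\omega .$$

*Proof.* Let $V\sim\gamma$ be independent of $Z$. Then $Z+V$ and $Z-V$ are independent standard normal vectors, and $e^{(Z-V)\cdot x-|x|^2/2}$ has mean one. By Jensen's inequality given $Z+V$, the left side is at most
$$\mathbb E\Big(\sum_iw_if(Z+V+x_i)\,e^{(Z-V)\cdot x_i-|x_i|^2/2}\Big)^2 .$$
Since $\chi(v)e^{-v\cdot x-|x|^2/2}=\chi(v+x)$, this equals
$$\mathbb E_Z\int\Big(\sum_iw_ie^{Z\cdot x_i}h_Z(v+x_i)\Big)^2dv.$$
Plancherel's theorem gives the result. □

Put $|y|_-^2=\sum_jj^{-2t}y_j^2$. Given $J\ge1$, write $\omega=(\omega',\omega'')$, where $\omega'$ consists of the first $\min(J,D)$ coordinates. Split $v$, $\nabla$, $\chi$ and $\gamma$ in the same way, and let $\varrho_z'(\omega')=\int\varrho_z\,d\omega''$. If $J\ge D$, integrals over the second block are omitted.

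**Lemma A.2.** *Let $|f|\le A$, and let $f$ be $L$-Lipschitz for $|\cdot|_-$. For every $z$,*
$$\varrho_z'\le A^2,\qquad\int\varrho_z'\,d\omega'\le A^2,\qquad\int|\omega'|^2\varrho_z'\,d\omega'\le2L^2+JA^2. \tag{A.1}$$
*Moreover, for every bounded measurable $\Psi$,*
$$\int\Psi\varrho_z\,d\omega\le L^2J^{-2t}+\int\varrho_z'(\omega')\log\Big(\int e^{\Psi(\omega',\cdot)}d\gamma''\Big)d\omega'. \tag{A.2}$$

*Proof.* Let $J'=\min(J,D)$. Plancherel's theorem in the second block gives
$$\varrho_z'\le(2\pi)^{-J'}\int\Big(\int|h_z|\,dv'\Big)^2dv''\le A^2\pi^{-J'/2}.$$
The two integrals in (A.1) equal $\|h_z\|_2^2$ and $\|\nabla'h_z\|_2^2$. Their bounds follow from $\nabla'h_z=(\nabla'f-v'f)\chi$, $|\nabla'f|\le L$ and $\int|v'|^2d\gamma\le J/2$.

For (A.2), put $F=\widehat h_z/\chi''$. Then $\chi''\nabla''F=(\nabla''+\omega'')\widehat h_z$. Up to a factor of modulus one, this is the Fourier transform of $(\nabla''+v'')h_z=\chi\nabla''f(z+\cdot)$. Since $|\nabla''f|\le LJ^{-t}$,
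$$\iint|\nabla''F|^2d\gamma''d\omega'\le L^2J^{-2t}.$$

Fix $\omega'$, so that $\int|F|^2d\gamma''=\varrho_z'(\omega')$. Gross's logarithmic Sobolev inequality [19] for $N(0,\frac12\mathrm{Id})$ states that
$$\mathcal E:=\int|F|^2\log\frac{|F|^2}{\varrho_z'(\omega')}\,d\gamma''\le\int|\nabla''F|^2d\gamma''.$$
Jensen's inequality gives $\int\Psi|F|^2d\gamma''\le\mathcal E+\varrho_z'(\omega')\log\int e^\Psi d\gamma''$. Integrating in $\omega'$ proves (A.2). □

**Lemma A.3.** *Assume (2.2). There is $c>0$ such that the following holds for all large $n$. Given $N\le n$ curves with $\|\xi_i\|_s\le R_n$, there is an orthogonal projection $P$ of $\mathbb R^N$, of rank at most $n^{2/3}$ and depending measurably on the curves, such that*
$$\mathbb E\|(\mathrm{Id}-P)\eta\|_*^2\le n(\log n)^{-1-c}$$
*for all independent centered variables $\eta_i\in[-1,1]$.*

*Proof.* Write $R=R_n$, $\kappa=s-t>0$ and $a=\alpha(2t+1)-1$. By (2.2), $a>1$. Constants $C$ depend only on $\alpha,s,t$. Note that $e^{CR^2}=(\log n)^{o(1)}$.

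*Step 1: reduction to finite dimension.* Choose $D$ with $(RD^{-s})^\alpha\le1/n$, or $D=\dim\mathcal F$ if that is finite. Let $|w|\le\sqrt n$. Deleting the coordinates of the curves beyond $D$ changes $\sum_iw_if(\xi_i+U)$ by at most $1$, for every $f\in\mathcal H$.

Put $x_{ij}=j^t\langle\xi_i,e_j\rangle$ for $j\le D$, so that $\sum_jj^{2\kappa}x_{ij}^2\le R^2$. Conditioning on the coordinates of $U$ beyond $D$ gives
$$\|w\|_*\le1+\sup_f\mathcal B(f),\qquad\mathcal B(f)^2=\mathbb E_G\Big(\sum_iw_if(G+x_i)\Big)^2. \tag{A.3}$$
The supremum now runs over $f:\mathbb R^D\to[-1,1]$ with $|f(y)-f(y')|\le|y-y'|_-^\alpha$.

*Step 2: the projection.* Put
$$J_0=\lceil\log n/(\log\log n)^2\rceil,\qquad\Omega=\lceil(\log n)^{t+5}\rceil .$$
Then $(10\Omega)^{J_0}=n^{o(1)}$. Let $\mathcal K$ be the set of $k\in\mathbb Z^D$ with $-\Omega\le k_j<\Omega$ for $j\le J_0$ and $k_j=0$ otherwise.

For a multi-index $\mu$, put $\langle\mu\rangle=\prod_j(j+1)^{\mu_j}$, and let $\mathcal A=\{\mu:\langle\mu\rangle\le n^{1/4}\}$. Since
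$$\sum_\mu\langle\mu\rangle^{-2}\le\prod_{j\ge1}\big(1-(j+1)^{-2}\big)^{-1}=2,$$
the set $\mathcal A$ has at most $2\sqrt n$ elements. Let $P$ project onto the span of the vectors
$$(x_i^\mu\cos(k\cdot x_i))_i,\qquad(x_i^\mu\sin(k\cdot x_i))_i,\qquad k\in\mathcal K,\ \mu\in\mathcal A.$$
Its rank is at most $n^{1/2+o(1)}$. Put $P^\perp=\mathrm{Id}-P$, $w=P^\perp\eta$ and $\mathbf e(z,\omega)=(e^{(z+\mathrm i\omega)\cdot x_i})_i$.

Let $V\sim\gamma$ be independent of $Z$. The monomials $(Z+\mathrm iV)^\mu$ are orthogonal in $L^2$, with squared norms $\mu!$. Expanding the exponential gives, for $k\in\mathcal K$,
$$\mathbb E|P^\perp\mathbf e(Z,k+V)|^2\le\sum_i\sum_{\mu\notin\mathcal A}\frac{x_i^{2\mu}}{\mu!}\le n^{-\kappa/2}\sum_i\sum_\mu\frac{\langle\mu\rangle^{2\kappa}x_i^{2\mu}}{\mu!}\le n^{1-\kappa/2}e^{4^\kappa R^2}. \tag{A.4}$$

*Step 3: a bound for Lipschitz functions.* Put
$$S(z)=\sum_ie^{2z\cdot x_i}=|\mathbf e(z,\omega)|^2,\qquad\Psi(z,\omega)=\frac{|w\cdot\mathbf e(z,\omega)|^2}{4S(z)}\le n .$$
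Then $\mathbb ES(Z)\le ne^{R^2}$.

Let $b=b_1+\mathrm ib_2$ be a complex vector, and let $\lambda\geq0$ satisfy $\lambda|b|^2\le1/4$. With independent standard normal $g_1,g_2$, Hoeffding's lemma gives
$$\mathbb Ee^{\lambda|\eta\cdot b|^2}=\mathbb Ee^{\sqrt{2\lambda}\,\eta\cdot(g_1b_1+g_2b_2)}\le\mathbb Ee^{\lambda|g_1b_1+g_2b_2|^2}\le(1-2\lambda|b|^2)^{-1/2}\le1+2\lambda|b|^2 .$$
As $w\cdot\mathbf e=\eta\cdot P^\perp\mathbf e$, it follows that
$$\mathbb E_\eta e^{\Psi(z,\omega)}\le1+\frac{|P^\perp\mathbf e(z,\omega)|^2}{2S(z)}\le2. \tag{A.5}$$

Given $J$, let $c_J(\omega')$ be the product of standard Cauchy densities, and define
$$T_J(z,\omega')=\int e^\Psi d\gamma''\ge1,\qquad Q_J(z)=\int T_Jc_J\,d\omega'.$$
These quantities do not depend on $f$, and $\mathbb E_\eta Q_J\le2$. For $f$ as in Lemma A.2, the two preceding lemmas yield
$$\mathcal B(f)^2\le4\,\mathbb E_Z\Big[S(Z)\Big(L^2J^{-2t}+\int\varrho_Z'\log T_J\,d\omega'\Big)\Big]. \tag{A.6}$$

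We have $1/c_J\le(2+|\omega'|)^{3J}$. Applying $\log y\le y$ to $y=\theta T_Jc_J$, with $0<\theta\le1$, we get for every Borel set $O$
$$\int_O\varrho_z'\log T_J\,d\omega'\le\theta A^2Q_J+\int_O\varrho_z'\Big[\log\frac1\theta+3J\log(2+|\omega'|)\Big]d\omega'. \tag{A.7}$$

*Step 4: the fine scales of $f$.* Let $f$ be as in (A.3). For $r>0$ put
$$f^r(y)=\inf_{y'}\{f(y')+r^{\alpha-1}|y-y'|_-\}.$$
This function is $r^{\alpha-1}$-Lipschitz, is bounded by $1$, and satisfies $f-r^\alpha\le f^r\le f$.

Put $J_l=2^lJ_0$ and $r_l=J_l^{-t-1/2}$. Then $f=\sum_{l\ge0}f_l$ uniformly, where $f_0=f^{r_0}$ and $f_l=f^{r_l}-f^{r_{l-1}}$. The scales satisfy
$$r_l^{2\alpha-2}J_l^{-2t}=r_l^{2\alpha}J_l=J_l^{-a}.$$

For $l\ge1$, apply (A.6) and (A.7) to $f_l$ with $J=J_l$, $A=r_{l-1}^\alpha$, $L=2r_l^{\alpha-1}$, $\theta=1$ and $O$ the whole space. Let $\rho^2=2L^2/A^2+J\le CJ_l^{2t+1}$. Since $\log(2+y)\le\log(2+\rho)+y^2/\rho^2$, (A.1) gives
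$$\int\varrho_z'\log(2+|\omega'|)\,d\omega'\le CA^2\log J_l.$$
Therefore
$$\mathbb E_\eta\sup_f\mathcal B(f_l)^2\le Cne^{R^2}J_l^{-a}\log J_l,\qquad l\ge1. \tag{A.8}$$

*Step 5: the coarse part of $f$.* Apply (A.6) to $f_0$ with $J=J_0$, $A=1$ and $L=r_0^{\alpha-1}$. The first term contributes at most $4ne^{R^2}J_0^{-a}$. Split the integral between the cube $\mathcal Q=\{\max_j|\omega'_j|\le\Omega\}$ and its complement.

On the complement, use (A.7) with $\theta=1/n$, together with (A.1) and $L^2\le(\log n)^{2t+1}$. This gives
$$\int_{\mathcal Q^c}\varrho_z'\log T_J\,d\omega'\le\frac{Q_J}n+\frac{\log n+3J\log(2+\Omega)}{\Omega^2}(2L^2+J)\le\frac{Q_J}n+\frac C{(\log n)^8}.$$

On $\mathcal Q$, use $\varrho_z'\log T_J\le T_J-1$, which does not depend on $f$. Divide $\mathcal Q$ into unit cubes with lower corners in $\mathcal K$. On the unit cube at the origin, Lebesgue measure is at most $5^J\gamma'$. By (A.5) and (A.4),
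$$\mathbb E_\eta\mathbb E_Z\Big[S(Z)\int_{\mathcal Q}(T_J-1)\,d\omega'\Big]\le5^J\sum_{k\in\mathcal K}\mathbb E|P^\perp\mathbf e(Z,k+V)|^2\le n^{1-\kappa/2+o(1)}.$$
Hence
$$\mathbb E_\eta\sup_f\mathcal B(f_0)^2\le Cne^{R^2}\big(J_0^{-a}+(\log n)^{-8}\big). \tag{A.9}$$

Finally, $\mathcal B$ is a seminorm. Minkowski's inequality, with (A.3), (A.8) and (A.9), gives
$$\mathbb E\|w\|_*^2\le n(\log n)^{-\min(a,8)+o(1)}.$$
Since $a>1$, the lemma follows. □

**Lemma A.4.** *Under (2.2), (A2) and (A3), for each coordinate $r$,*
$$\mathbb E\|(\widehat w_{ir})_i\|_*^2\le\frac{n\,\mathbb E|\mathbf X|^2}{\Lambda_n},\qquad\sum_{i\in I}(\widehat w_{ir}-\eta_{ir})^2=o_P(n).$$

*Proof.* Drop the index $r$, and write $X=g+\eta$ in $\mathbb R^I$, where $g_i=m_1(\xi_i)$. Comparing the minimizer in (2.4) with $w=0$ gives
$$\Lambda_n\|\widehat w\|_*^2\le|X|^2,\qquad|\widehat w|\le2|X|. \tag{A.10}$$
This proves the first assertion.

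Let $\eta_i^\circ$ be $X_i\mathbf 1\{|X_i|\le R_n\}$, centered by its conditional mean given $\xi_i$ and $\delta_i=1$. Then $\mathbb E|\eta^\circ-\eta|^2=o(n)$. Given all the $(\xi_i,\delta_i)$, the $\eta_i^\circ$, $i\in I$, are independent, centered and bounded by $2R_n$.

Take $P$ from Lemma A.3 and put $w^\circ=(\mathrm{Id}-P)\eta^\circ$. Then
$$\mathbb E|P\eta^\circ|^2\le4R_n^2n^{2/3},\qquad\Lambda_n\mathbb E\|w^\circ\|_*^2\le4R_n^2\Lambda_n\,n(\log n)^{-1-c}=o(n).$$
Comparing $\widehat w$ with $w^\circ$ in (2.4) gives $|\widehat w-X|^2\le|g|^2+o_P(n)$, that is,
$$|\widehat w-\eta|^2\le2\widehat w\cdot g-2\eta\cdot g+o_P(n).$$
The law of large numbers and (A3) give $\eta\cdot g=o_P(n)$. It remains to treat $\widehat w\cdot g$.

Let $\varphi=\cos(\langle b,\cdot\rangle+b_0)$, with $b\in\mathcal F$ and $b_0\in\mathbb R$. A positive multiple of $\varphi$ lies in $\mathcal H$, and $\mathbb E\varphi(v+U)$ is a fixed positive multiple of $\varphi(v)$. Thus
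$$\Big|\sum_{i\in I}\widehat w_i\varphi(\xi_i)\Big|\le C_\varphi\|\widehat w\|_*=o_P(n).$$
These functions span a dense subspace of $L^2$ of the law of $\xi$ given $\delta=1$, because a finite signed measure on $\mathcal F$ is determined by its Fourier transform. Approximating $m_1$ in that space and using $|\widehat w|=O_P(\sqrt n)$ from (A.10), we obtain $\widehat w\cdot g=o_P(n)$. □

**Proof of Theorem 3.1.**

First let $n$ run through the sequence $(n_j)$. When the matrix in (2.5) is invertible,
$$\sqrt n(\widehat\beta_n-\beta)=\Big(\frac1n\sum_{i\in I}\widehat{\mathbf w}_i\mathbf X_i^T\Big)^{-1}\Big(\frac1{\sqrt n}\sum_{i\in I}\widehat{\mathbf w}_i\epsilon_i+b_n(u)\Big), \tag{A.11}$$
where $b_n(u)=n^{-1/2}\sum_{i\in I}\widehat{\mathbf w}_i\,m(\xi_i+u)$. By Lemma A.4, (A3) and the law of large numbers, the matrix converges in probability to $\mathbb E(\delta\boldsymbol\eta\mathbf X^T)=\boldsymbol\Sigma$.

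The weights depend only on the $(\mathbf X_i,\xi_i,\delta_i)$. Given these variables, the errors are independent and centered with bounded variances, by (A1). Lemma A.4 therefore gives $\sum_{i\in I}(\widehat{\mathbf w}_i-\boldsymbol\eta_i)\epsilon_i=o_P(\sqrt n)$. Also, $\mathbb E(\delta|\boldsymbol\eta|^2\mathbf 1\{\|\xi\|_s>R_n\})\to0$. Hence
$$\frac1{\sqrt n}\sum_{i\in I}\widehat{\mathbf w}_i\epsilon_i=\frac1{\sqrt n}\sum_{i=1}^n\delta_i\boldsymbol\eta_i\epsilon_i+o_P(1). \tag{A.12}$$

Define the Borel set
$$\mathcal N=\Big\{u:\ \limsup_j\mathbb E|b_{n_j}(u)|^2>0\Big\}.$$
For $u\notin\mathcal N$, (A.11), (A.12) and the central limit theorem give (3.1) along $(n_j)$. Since $n_{j+1}/n_j\to1$, the normalized sums at $n_j$ and at $n\in[n_j,n_{j+1})$ differ by $o_P(1)$. So (3.1) holds along all integers.

It remains to show that $\mathcal N$ is negligible. Fix $v\in\mathcal F$, and let $\Pi_n$ be the metric projection onto the ball of radius $2R_n$ about $0$, which is $1$-Lipschitz. By (A4), the function $m(v+\Pi_n\cdot)$ belongs to $C_vR_n^{q+1}\mathcal H$. Its value at $\xi_i+U$ is $m(\xi_i+v+U)$ whenever $i\in I$ and $\|U\|\le R_n$. Thus (2.3) and Lemma A.4 give
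$$\mathbb E\big[|b_n(v+U)|^2\,\mathbf 1\{\|U\|\le R_n\}\big]\le C_v'\,\frac{R_n^{2q+2}}{\Lambda_n}.$$
At $n=n_j$ the right side is $O\big((\log\log j)^{2q+2}/(j\log^3j)\big)$, which is summable. Almost surely, $\|U\|\le R_{n_j}$ for all large $j$. Fubini's theorem now gives $\mathbb P(v+U\in\mathcal N)=0$. □

**Proof of Theorem 3.2.**

We place the curves on a random code that can still be decoded after a translation. We then hide a perturbation at each level of the code, as in [7].

*Step 1: the code.* In case (i), put $\lambda=(s+1/2)/2$ and $\kappa=1/2-\lambda$. In case (ii), put $\lambda=s+1$ and $\kappa=1/2$. For $l\ge l_0$, define
$$r_l=2^{-l\lambda},\qquad N_l=\lceil\exp(2^{l\kappa})\rceil,\qquad M_l=N_l^3,\qquad a_l=4^{-l}r_l.$$
Draw vectors $\theta_{lk}$, $1\le k\le M_l$, in the span of $\{e_j:2^l\le j<2^{l+1}\}$, with independent coordinates equal to $\pm2^{-l/2}$ with equal probabilities. By Hoeffding's inequality,
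$$\mathbb P(|\langle v,\theta_{lk}\rangle|>y)\le2\exp\big(-2^ly^2/(2\|v\|^2)\big).$$
Since $\sum_lM_l^2e^{-2^l/72}<\infty$, with probability tending to one as $l_0\to\infty$ we have
$$|\langle\theta_{lk},\theta_{lk'}\rangle|\le1/6\qquad\text{for all }l\ge l_0,\ k\ne k'. \tag{A.13}$$

Let $\mathcal U=\{u:|\langle u,\theta_{lk}\rangle|\le r_l/6\text{ for all }l,k\}$. In case (ii), $\nu(\mathcal U)=1$. In case (i), choose $T>0$ with $\nu(\|u\|>T)\le\varepsilon/2$. For $\|u\|\le T$,
$$\mathbb P(u\notin\mathcal U)\le\sum_{l\ge l_0}2M_l\exp\big(-2^{2l\kappa}/(72T^2)\big),$$
which tends to zero as $l_0\to\infty$. By Fubini's theorem and Markov's inequality, for large $l_0$ we can fix a code satisfying (A.13) and $\nu(\mathcal U)\ge1-\varepsilon$.

Let the labels $K_l$ be independent and uniform on $\{1,\dots,M_l\}$, and put $\xi=\sum_lr_l\theta_{lK_l}$. Since $\lambda>s$, we have $\|\xi\|_s\le1$ for large $l_0$. Define
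$$\psi_{lk}(v)=\min\Big\{1,\ \frac2{r_l}\Big(\langle v,\theta_{lk}\rangle-\max_{k'\ne k}\langle v,\theta_{lk'}\rangle\Big)_+\Big\}.$$
These functions are $4/r_l$-Lipschitz, and for given $l$ and $v$ at most one of them is nonzero. For $u\in\mathcal U$, the product $\langle\xi+u,\theta_{lk}\rangle$ is at least $5r_l/6$ if $k=K_l$, and at most $r_l/3$ otherwise. Therefore
$$\psi_{lk}(\xi+u)=\mathbf 1\{k=K_l\}\qquad\text{for all }u\in\mathcal U. \tag{A.14}$$

*Step 2: a prior on models.* Let $\tau_l$ be uniform signs and $\sigma_{lk}$ standard normal variables, all independent. Put $S_l=\sigma_{lK_l}$ and
$$\beta=-\sum_l\tau_la_l^2,\qquad m=\sum_l(1-\beta\tau_l)a_l\sum_k\sigma_{lk}\psi_{lk},\qquad X=\eta+\sum_l\tau_la_lS_l .$$
Given $(\tau,\sigma)$, take $\eta\sim N(0,1)$, $\epsilon\sim N(0,1-\beta^2)$ and $\xi$ independent, and $\delta=1$.

By the Borel–Cantelli lemma, almost surely $\max_k|\sigma_{lk}|\le2\sqrt{\log M_l}=O(2^{l/2})$ for large $l$. The $l$th term of $m$ then has supremum and Lipschitz constant $O(2^{-3l/2})$. Hence $m$ is bounded and Lipschitz, and (A1) and (A2) hold with $\boldsymbol\Sigma=1$. By (A.14), the data have the same law for every $u\in\mathcal U$, with
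$$Y=\beta\eta+\sum_la_lS_l+\epsilon .$$

*Step 3: the sign $\tau_l$ is invisible at sample size $N_l$.* The probability that two observations share a label at some level $l'\ge l$ is at most $\sum_{l'\ge l}N_{l'}^{-1}=o(1)$. Condition on labels with no such coincidence, on $\tau$, and on the $\sigma_{l'k}$ with $l'<l$. The pairs
$$\Big(X-\sum_{l'<l}\tau_{l'}a_{l'}S_{l'},\ \ Y-\sum_{l'<l}a_{l'}S_{l'}\Big)$$
are then independent over the sample, centered and Gaussian. Both variances equal $1+\sum_{l'\ge l}a_{l'}^2$, and the covariance is
$$\beta+\sum_{l'\ge l}\tau_{l'}a_{l'}^2=-\sum_{l'<l}\tau_{l'}a_{l'}^2 .$$

So the conditional law of the data does not depend on $\tau_l$, whereas reversing $\tau_l$ changes $\beta$ by $2a_l^2$. The prior average of $\mathbb P_u(|\widetilde\beta_{N_l}-\beta|\ge a_l^2)$ is therefore at least $1/2-o(1)$. By the reverse Fatou lemma, on a set of $(\tau,\sigma)$ of positive probability,
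$$\limsup_l\ \mathbb P_u\big(|\widetilde\beta_{N_l}-\beta|\ge a_l^2\big)\ge\tfrac12\qquad\text{for all }u\in\mathcal U .$$
Since $a_l^2\ge(\log N_l)^{-(4+2\lambda)/\kappa}$, the theorem holds with $C_s=(4+2\lambda)/\kappa$. □
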